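# On the Gap between Optimal In-sample and Out-sample Errors in High-dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2024) found that, in rotationally sparse linear regression, optimally tuned ridge estimation can be much more accurate at new covariate vectors than at the training ones. We ask which pairs of optimal out-sample and in-sample errors can occur at all. For sub-gaussian covariates with concentrated quadratic forms, we determine this set exactly as $n\to\infty$, with no restriction on the dimension, covariance matrix or coefficient vector. In units of the noise variance, an optimal out-sample error $R$ forces the optimal in-sample error to be at least $R/(1+R)$, and at most each of $2\sqrt R$, $R+\frac14$ and $\sqrt{1+p/n}\,R$. The in-sample error can be the larger one if and only if $0<R<0.5927\ldots$. All these constants are sharp, and rotationally sparse models attain every pair in which the in-sample error is larger. Under sub-gaussianity alone, every one of these comparisons fails.

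## 1 Introduction

A regression estimator can be evaluated at its training covariates or at fresh ones. Mallows' $C_p$ and Stein's unbiased risk estimate target the first criterion, and cross-validation targets the second. We study what the best performance of ridge estimation under one criterion implies about its best performance under the other.

Consider i.i.d. observations
$$y_i=x_i^T\theta+\epsilon_i,\qquad i=1,\dots,n.$$
Here $x_i\in\mathbb R^p$ has mean zero and non-singular covariance $\Sigma$. The noise $\epsilon_i$ is independent of $x_i$, with mean zero and variance $\sigma^2>0$. With $\hat\Sigma=X^TX/n$, the ridge estimator is
$$\hat\theta(\tau)=(\hat\Sigma+\tau)^{-1}X^TY/n,$$
extended by continuity to $\tau\in[0,\infty]$. Its two errors are as follows.

- Out-sample error: $\mathrm{MSE}_{\rm out}(\tau)=E[\|\hat\theta(\tau)-\theta\|_\Sigma^2\mid X]$.
- In-sample error: $\mathrm{MSE}_{\rm in}(\tau)=E[\|\hat\theta(\tau)-\theta\|_{\hat\Sigma}^2\mid X]$.

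We tune each separately and write
$$R_{\rm out}=\min_\tau \mathrm{MSE}_{\rm out}(\tau)/\sigma^2,\qquad R_{\rm in}=\min_\tau \mathrm{MSE}_{\rm in}(\tau)/\sigma^2 .$$

Liang and Tan (2024) computed the orders of these quantities in rotationally sparse models, where the signal lies along a few directions of large variance. They found cases with $R_{\rm out}\ll R_{\rm in}$. This raises our question: **over all $p$, $\Sigma$ and $\theta$, which pairs $(R_{\rm out},R_{\rm in})$ are possible?**

**Our work.** First, we identify the attainable set as the region between two explicit curves (Theorems 1 and 2). Second, we find the largest ratio of the two errors at each aspect ratio $p/n$ (Theorem 3). Table 1 lists the resulting inequalities.

*Table 1: Sharp comparisons, valid up to a factor $1+o_P(1)$ uniformly over $p,\Sigma,\theta,\sigma$.*

| Inequality | Extremal case |
|---|---|
| $R_{\rm in}\ge R_{\rm out}/(1+R_{\rm out})$ | attained at every $R_{\rm out}$ |
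| $R_{\rm in}\le 2\sqrt{R_{\rm out}}$ | one spike, $R_{\rm out}\to0$ |
| $R_{\rm in}\le R_{\rm out}+1/4$ | one spike, $(R_{\rm out},R_{\rm in})=(1/8,3/8)$ |
| $R_{\rm in}\le\max\{R_{\rm out},0.5927\ldots\}$ | a number of spikes proportional to $n$ |
| $R_{\rm in}\le\sqrt{1+p/n}\,R_{\rm out}$ | one spike, $R_{\rm out}\to0$ at fixed $p/n$ |

Third, we show that tuning for the in-sample error gives bounded out-sample error whenever $R_{\rm out}<1$, and that this threshold is sharp (Corollary 2). Fourth, we show that the concentration assumption cannot be dropped (Theorem 4).

**Related works.** Rosset and Tibshirani (2020) showed that heavily penalized ridge estimation can have smaller out-sample than in-sample variance at a common penalty. For standard Gaussian covariates, the in-sample variance is larger by the factor $1+(p+1)/n$ as $\tau\to\infty$. Theorem 3 shows that, after tuning, the square root of this factor is asymptotically the worst case over all models.

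Han and Xu (2023) showed that, when $p\asymp n$ and $\Sigma$ is well conditioned, a single penalty is nearly optimal for both errors for most signals. Our results cover every signal, and the two optimal penalties differ in the examples with $R_{\rm in}>R_{\rm out}$.

Comparisons valid for every signal have been obtained between two estimators under one loss (Dhillon et al., 2013; Zhou et al., 2023; Wu et al., 2025). We compare one estimator under two losses. Like Zhou et al., we argue through error approximation formulas, which are discussed in Section 4.1.

## 2 Assumptions and notation

Let $z=\Sigma^{-1/2}x_1$.

**Assumption 1 (Sub-gaussian covariates).** The sub-gaussian norm of $z$ is at most $\sigma_x$.

**Assumption 2 (Concentrated quadratic forms).** $E|z^TAz-\operatorname{Tr}A|^4\le L\|A\|_F^4$ for every matrix $A$.

By the Hanson–Wright inequality, both hold if $z$ has independent sub-gaussian coordinates in some basis, or has the convex concentration property (Adamczak, 2015). Both are invariant under rotation, so we take $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_p)$.

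**Notation.** We write $\|v\|_M^2=v^TMv$, and a scalar added to a matrix means that multiple of the identity. Each error is the sum of a squared bias $\mathrm B$ and a variance $\mathrm V$. Limits are taken as $n\to\infty$ along arbitrary sequences of models, with $\sigma_x$ and $L$ fixed. "W.h.p." means with probability tending to one. Constants $c,C$ may depend on $\sigma_x$, $L$ and on parameters declared fixed.

## 3 Main results

Define
$$\varphi(\beta)=\inf_{t\ge0}\Big\{\frac1{(1+t)^2}+\beta t^2\Big\},\qquad G(\beta)=(1+\beta)(1-\varphi(\beta)).$$
To interpret $\varphi$, suppose that a flat tail of $\Sigma$ acts as an implicit penalty and produces out-sample bias $\beta$. An explicit penalty $t$ times as large then gives in-sample variance $(1+t)^{-2}$ and in-sample bias $\beta t^2$.

Putting $h=1/(1+t)$ at the minimizer gives
$$\beta=\frac{h^4}{1-h},\qquad \varphi=2h^2-h^3,\qquad \frac{dG}{dh}=h(-4+3h+4h^2+5h^3-6h^4).$$
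The quartic increases on $[0,1]$ and has one root $h_0\approx0.6573$. So $G$ decreases up to $\beta_0=h_0^4/(1-h_0)\approx0.5447$ and increases afterwards. Set $G_0=G(\beta_0)\approx0.6486$ and $R_0=\sqrt{1-G_0}\approx0.59279$, and define
$$\Phi(R)=\begin{cases}\varphi(R),&0\le R\le\beta_0,\\ 1-G_0/(1+R),&\beta_0\le R\le R_0,\\ \min\{R,1\},&R\ge R_0.\end{cases}$$
Equivalently,
$$\Phi(R)=\min\{1,\max\{R,U(R)\}\},\qquad U(R)=1-\frac{\min_{0\le\beta\le R}G(\beta)}{1+R}.\tag{1}$$
Indeed, $\varphi(\beta)>\beta$ exactly when $0<h<2/3$, and $h_0<2/3$. Hence $U(R)>R$ exactly when $0<R<R_0$.

### 3.1 Regime I: Concentrated quadratic forms

**Theorem 1 (Bounds between the optimal errors).** Under Assumptions 1 and 2, for each $\nu>0$ there is $n_0=n_0(\nu,\sigma_x,L)$ with the following property. For $n\ge n_0$ and all $p,\Sigma,\theta,\sigma$, with probability at least $1-\nu$,
$$(1-\nu)\frac{R_{\rm out}}{1+R_{\rm out}}\le R_{\rm in}\le(1+\nu)\,\Phi(R_{\rm out}).$$

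The tolerance is multiplicative, so the theorem remains informative however fast the errors vanish. We do not obtain a rate for $n_0$. The next result shows that there is no further constraint on the pair.

**Theorem 2 (Attainability).** Let $R\ge0$ and $R/(1+R)\le S\le\Phi(R)$. There are models with Gaussian covariates for which $(R_{\rm out},R_{\rm in})\to(R,S)$ in probability. If $S>R$, one can take $\Sigma$ with two distinct eigenvalues and $\theta$ in the top eigenspace.

**Corollary 1 (Sharp comparisons).** On the event of Theorem 1:

(i) $R_{\rm in}\le2(1+\nu)\sqrt{R_{\rm out}}$;

(ii) $R_{\rm in}\le R_{\rm out}+\frac14+\nu$;

(iii) $R_{\rm in}\le(1+\nu)R_{\rm out}$ if $R_{\rm out}\ge R_0$.

None of the constants $2$, $\frac14$ and $R_0$ can be reduced.

A large ratio between the two errors requires $p\gg n$, in the following precise sense.

**Theorem 3 (Largest ratio at a given dimension).** In the setting of Theorem 1, with probability at least $1-\nu$,
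$$R_{\rm in}\le(1+\nu)\sqrt{1+p/n}\;R_{\rm out}.$$
For each $y>0$, there are Gaussian models with $p/n\to y$ whose limiting ratio $R_{\rm in}/R_{\rm out}$ is arbitrarily close to $\sqrt{1+y}$.

Next, let $\hat\tau$ minimize $\mathrm{MSE}_{\rm in}$. This is the oracle penalty that $C_p$ aims at.

**Corollary 2 (Tuning for the in-sample error).** Suppose that Assumptions 1 and 2 hold and $R_{\rm out}\to R$ in probability.

(i) If $R<1$, then
$$\frac{\mathrm{MSE}_{\rm out}(\hat\tau)}{\sigma^2}\le(1+o_P(1))\frac{\Phi(R_{\rm out})}{1-\Phi(R_{\rm out})}.$$

(ii) For each $0<R<1$, there are Gaussian models in which the left side has a limit of at least $\sqrt R$.

(iii) For each $R>1$, there are Gaussian models in which it tends to infinity.

### 3.2 Regime II: Sub-gaussianity alone

We always have $R_{\rm in}\le1$, by taking $\tau=0$. Without Assumption 2, essentially no other restriction remains.

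**Theorem 4 (Attainability without concentration).** For any $R\ge0$ and $0<S<1$, there are models satisfying Assumption 1, with $\sigma_x$ depending only on $S$, for which $(R_{\rm out},R_{\rm in})\to(R,S)$ in probability.

## 4 Connection and comparison with existing results

### 4.1 Comparison with error approximation formulas

From now on we rescale to $\sigma=1$. We also assume $\theta\ne0$, since otherwise both optimal errors vanish. For $\tau>0$, let $\kappa>0$ be the unique solution of $\tau=r\kappa$, where
$$u_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad h=\frac1n\sum_ju_j,\qquad r=1-h.$$
Put
$$g=\frac1n\sum_ju_j^2,\qquad\gamma=1-g,\qquad b=\sum_j\lambda_j\theta_j^2(1-u_j)^2 .$$
Then $r\le\gamma$ and $d\tau/d\kappa=\gamma$, and $\kappa,r,\gamma,b$ all increase with $\tau$. The approximation formulas are
$$\mathcal B_{\rm out}=b/\gamma,\qquad\mathcal V_{\rm out}=g/\gamma,\qquad\mathcal B_{\rm in}=r^2\mathcal B_{\rm out},\qquad\mathcal V_{\rm in}=h^2+r^2\mathcal V_{\rm out}.\tag{2}$$
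We write $\mathcal E=\mathcal B+\mathcal V$ and $\mathcal E^*=\inf_\tau\mathcal E(\tau)$ for either error.

These formulas are known. The out-sample ones appear in Hastie et al. (2022), with dimension-free relative error bounds in Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). The in-sample ones appear in Han and Xu (2023) and in Liang and Tan (2024), whose $\alpha$ is $1/r$. Those guarantees involve conditions on the spectrum or the penalty, so we prove the unrestricted version that we need as Proposition 1. Our main contribution is the solution of the extremal problems for (2), in Propositions 2 and 3.

### 4.2 Comparison with Liang and Tan (2024)

Corollaries 3 and 6 of Liang and Tan give $R_{\rm out}\lesssim R_{\rm in}$ under rotational sparsity, an eigenvalue gap and a normalization of the signal. Theorem 1 removes these conditions and gives the leading constant 1 whenever $R_{\rm in}\to0$. Their Remark 4 exhibits a case with $R_{\rm in}\asymp\sqrt{R_{\rm out}}$. Corollary 1 shows that this is the largest possible order and finds its constant.

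Their results for large tail effective rank are stated under sub-gaussianity alone. The proofs, however, use concentration of the norm of the tail covariates, which sub-gaussianity does not imply (see Tsigler and Bartlett, 2023). Some such condition is needed. The model in Section 5.4 with $R=0$ meets the stated assumptions of their Theorem 3(ii), which would give $\mathrm{MSE}_{\rm out}(0)\gtrsim n$. In fact this error tends to zero.

## 5 Proofs of main results (Theorems 1–4)

The proofs rest on three propositions, which are established in Section 6.

### 5.1 Proof of Theorem 1

For $0<\delta<1$, let $\tau_\delta=\inf\{\tau>0:r(\tau)\ge\delta\}$. Either $r(\tau_\delta)=\delta$, or $\tau_\delta=0$ and $p\le(1-\delta)n$. In the latter case (2) extends continuously to $\tau=0$.

**Proposition 1 (Uniform approximation).** Under Assumptions 1 and 2:

(i) For fixed $\delta$ and any deterministic $\rho=\rho_n>0$,
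$$\sup_{\tau\ge\tau_\delta}\big|\min\{\mathrm{MSE}(\tau),\rho\}-\min\{\mathcal E(\tau),\rho\}\big|=o_P(\rho).$$
This holds for both errors, and for their bias and variance terms separately.

(ii) $R_{\rm in}=(1+o_P(1))\mathcal E_{\rm in}^*$, and $\min\{R_{\rm out},M\}=(1+o_P(1))\min\{\mathcal E^*_{\rm out},M\}$ for each fixed $M$.

**Proposition 2 (Bounds between the formulas).** For all $n,p,\Sigma,\theta$ and $\tau>0$,
$$\mathcal E_{\rm in}(\tau)\ge\frac{\mathcal E_{\rm out}(\tau)}{1+\mathcal E_{\rm out}(\tau)},\qquad\mathcal E^*_{\rm in}\le\Phi(\mathcal E^*_{\rm out}).$$

The function $U$ is concave, because its two pieces are concave and tangent at $\beta_0$. By (1), $\Phi$ is nondecreasing, $\Phi(R)/R$ is nonincreasing, and $\Phi$ is constant on $[1,\infty)$. The function $R/(1+R)$ has the first two properties and tends to 1 at infinity.

Proposition 1(ii) therefore transfers Proposition 2 to $(R_{\rm out},R_{\rm in})$ with factors $1+o_P(1)$. The sequence of models is arbitrary, so the conclusion is uniform over models. This proves Theorem 1.

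For Corollary 1(i), note that $\varphi(R)\le\inf_t(t^{-2}+Rt^2)=2\sqrt R$, with ratio tending to 1 as $R\to0$. For $R\ge1/4$, use $\Phi\le1$. For (ii), the tangent to the concave function $U$ at $1/8$ is $R+1/4$. Part (iii) is the last case in the definition of $\Phi$. Sharpness follows from Theorem 2. ∎

### 5.2 Proof of Theorem 2

Fix $q\in(0,1]$ and $\beta\ge0$, and let $d=\lfloor(1-q)n\rfloor+1$. By Proposition 1, it suffices to evaluate the formulas. Coordinates of $\theta$ that are not specified below are zero.

**Model I (two eigenvalues, $\beta>0$).** Take $d$ eigenvalues equal to $n$ and $n^2$ eigenvalues equal to $1/n$. Let $\lambda_1\theta_1^2=\beta q^2n^2$. Then
$$r=1-\frac d{n+\kappa}-\frac1{\kappa+1/n},\qquad b=\frac{\beta q^2n^2\kappa^2}{(n+\kappa)^2}.$$
If $\kappa\to\infty$, then $b\to\infty$ and $r\ge q-o(1)$, so both errors diverge. Otherwise, $r>0$ forces every finite limit of $\kappa$ to have the form $(1+t)/q$ with $t\ge0$. Then $\gamma\to q$ and
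$$\mathcal E_{\rm out}\to\frac{1+\beta(1+t)^2}{q}-1,\qquad\mathcal E_{\rm in}\to1-q+q\Big\{\frac1{(1+t)^2}+\beta t^2\Big\}.\tag{3}$$
Choose $q=(1+\beta)/(1+R)$ with $0<\beta\le R$. The optimal errors tend to $R$ and $1-G(\beta)/(1+R)$. Since $G(0)=1$, this covers $R/(1+R)<S\le U(R)$, which includes every case with $S>R$.

**Model II (geometric eigenvalues).** Take $p=2n$, $\lambda_j=2^{-j}$, $\lambda_d\theta_d^2=n$ and $\lambda_p\theta_p^2=\beta$. Write $\kappa=2^{-k}$. Positivity of $r$ forces $k\le n+O(1)$. Uniformly in this range,
$$r=1-k_+/n+O(1/n),\qquad\gamma=r+O(1/n),\qquad b=\frac n{(1+2^{k-d})^2}+\beta+o(1).$$
Both errors diverge for $k\le d$. For $k\ge d$ we have $r\le q+o(1)$. Since $0\le r-r^2/\gamma\le\gamma-r$, it follows that
$$\mathcal E_{\rm out}\ge\frac{1+\beta}q-1-o(1),\qquad\mathcal E_{\rm in}=1-2r+\frac{r^2(1+b)}\gamma\ge1-r(1-\beta)-o(1).\tag{4}$$
At $k=d+\sqrt n$, we have $r\to q$ and both bounds are attained in the limit.

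Choose $q=(1+\beta)/(1+R)$ with $0\le\beta\le\min\{R,1\}$. The optimal errors tend to $R$ and $1-(1-\beta^2)/(1+R)$. This covers $R/(1+R)\le S\le\min\{R,1\}$. By (1), the two models together cover the whole region. ∎

### 5.3 Proofs of Theorem 3 and Corollary 2

**Proposition 3 (Dimension-dependent bound).** For all $n,p,\Sigma,\theta$, we have $\mathcal E^*_{\rm in}\le\sqrt{1+p/n}\,\mathcal E^*_{\rm out}$.

Since also $\mathcal E^*_{\rm in}\le1$, Proposition 1(ii) with $M=1$ gives the inequality in Theorem 3.

For sharpness, take $p=\lfloor yn\rfloor$, $\lambda_1=n$ and all other eigenvalues equal to 1. Support $\theta$ on the first coordinate, with $\lambda_1\theta_1^2=\beta n^2$. Both errors diverge if $\kappa\to\infty$. For bounded $\kappa$,
$$h\to\frac y{1+\kappa},\qquad g\to\frac y{(1+\kappa)^2},\qquad b\to\beta\kappa^2.$$
As $\beta\to0$, the minimizers of the limiting curves tend to infinity. There the curves are asymptotic to $y/\kappa^2+\beta\kappa^2$ and $y(1+y)/\kappa^2+\beta\kappa^2$. The ratio of their minima is $\sqrt{1+y}$. ∎

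For Corollary 2(i), choose $\delta$ with $(1-\delta)^2>\Phi(R)$. Below $\tau_\delta$, the in-sample variance is at least $(1-\delta)^2-o_P(1)$, so $\hat\tau\ge\tau_\delta$ w.h.p. Apply Proposition 1(i) with $\rho$ a large multiple of $\mathcal E^*_{\rm in}$. It gives $\mathcal E_{\rm in}(\hat\tau)=(1+o_P(1))\mathcal E^*_{\rm in}$. Proposition 2 then bounds $\mathcal E_{\rm out}(\hat\tau)$ by $\mathcal E_{\rm in}(\hat\tau)/(1-\mathcal E_{\rm in}(\hat\tau))$, and Proposition 1 transfers this bound to the actual errors.

For (ii), use Model I with $q=1$ and $\beta=R$. The in-sample curve in (3) has a unique minimizer, which satisfies $\beta t(1+t)^3=1$. The out-sample error there is $\beta(1+t)^2\ge\sqrt\beta$.

For (iii), use Model II with $q=1$ and $\beta=R>1$, so that $R_{\rm out}\to R$. By (4) and Proposition 1(i), w.h.p. $\mathrm{MSE}_{\rm in}>1$ throughout $[\tau_\delta,\infty]$. Hence $\hat\tau<\tau_\delta$, and
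$$\mathrm{MSE}_{\rm out}(\hat\tau)\ge\mathrm V_{\rm out}(\tau_\delta)\to1/\delta-1.$$
Since $\delta$ is arbitrary, the error diverges. ∎

### 5.4 Proof of Theorem 4

Set
$$\pi_1=\tfrac12\min\{S,1-S\},\qquad q=\frac{\pi_1}{\pi_1+R},\qquad\pi_2=S-\pi_1(1-q),\qquad d=\lfloor(1-q)\pi_1n\rfloor+1.$$
Then $\pi_2\ge\pi_1$ and $\pi_1+\pi_2<1$. Generate $z\in\mathbb R^{d+n^2}$ as follows.

- With probability $\pi_1$, the first $d$ coordinates are i.i.d. $N(0,1/\pi_1)$ and the rest vanish.
- With probability $\pi_2$, the last $n^2$ coordinates are i.i.d. $N(0,1/\pi_2)$ and the rest vanish.
- Otherwise, $z=0$.

This vector is isotropic, with sub-gaussian norm at most $C\pi_1^{-1/2}$. Give the two blocks the eigenvalues $n^{-1/2}$ and $n^{-1}$. Support $\theta$ on the first coordinate, with $\lambda_1\theta_1^2=n$. Since $\hat\Sigma$ is block diagonal, each error is a sum over the two blocks.

The second block has no bias. It has $(\pi_2+o_P(1))n$ nonzero sample eigenvalues, all equal to $1/\pi_2+o_P(1)$. Its out-sample variance is thus $O_P(1/n)$ uniformly in $\tau$, and its in-sample variance tends to $\pi_2$ if $\tau\to0$.

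In the first block, the whitened sample covariance $W_1$ is a Wishart matrix with limiting aspect ratio $1-q$. W.h.p. its eigenvalues lie in $[c,C]$. With $t=\sqrt n\,\tau$, both biases are therefore at least $cn\min\{t,1\}^2$, and they vanish at $t=0$. So only $t\to0$ can be optimal. In that case, by the Marchenko–Pastur law,
$$\mathrm V_{\rm in}=\tfrac1n\operatorname{Tr}W_1^2(W_1+t)^{-2}\to\pi_1(1-q),\qquad\mathrm V_{\rm out}=\tfrac1n\operatorname{Tr}W_1(W_1+t)^{-2}\to\frac{\pi_1(1-q)}q=R.$$
Adding the two blocks gives the limit $(R,S)$. ∎

The construction also violates the inequality of Theorem 3 if the second block has dimension $yn$ and eigenvalue $1/y$, for a large fixed $y$. With $R=0$, the same computation gives $R_{\rm out}=O_P(1/y)$ and $R_{\rm in}\to S$.

## 6 Proofs of auxiliary results (Propositions 1–3)

### 6.1 Algebraic bounds (Propositions 2 and 3)

We use one classical fact (Marchenko and Pastur, 1967; Silverstein, 1995). For any $n$ and $\Sigma$, there is a probability measure $\mu$ on $[0,\infty)$, the companion Marchenko–Pastur law, such that
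$$\frac1{\kappa(\tau)}=\int\frac{d\mu(k)}{k+\tau},\qquad\tau>0.$$
Differentiating gives $\int(k+\tau)^{-2}d\mu=1/(\kappa^2\gamma)$. Therefore
$$\mathcal V_{\rm in}=1-2r+\frac{r^2}\gamma=\int\frac{k^2\,d\mu(k)}{(k+\tau)^2},\qquad\mathcal B_{\rm in}=b\int\frac{\tau^2\,d\mu(k)}{(k+\tau)^2}.$$
Thus $\mathcal V_{\rm in}$ decreases and $\mathcal B_{\rm in}$ increases in $\tau$. As $\tau\to0$, either $r\to0$ or $\kappa\to0$, so $\mathcal B_{\rm in}\le rb\to0$. Hence $\mathcal E^*_{\rm in}\le1$.

Fix $\tau_0>0$, and let $\kappa_0,r_0,q,\beta$ be the values of $\kappa,r,\gamma,b$ at $\tau_0$. Put $R=\mathcal E_{\rm out}(\tau_0)$, so that $1+R=(1+\beta)/q$ and $\beta\le R$. The quantity
$$\mathcal B_{\rm in}/\tau^2=\gamma^{-1}\sum_j\lambda_j\theta_j^2/(\lambda_j+\kappa)^2$$
decreases in $\tau$. Consequently
$$\mathcal B_{\rm in}(s\kappa_0)\le s^2\beta/q\qquad\text{for }s\ge r_0.\tag{5}$$

**Proof of Proposition 2.** The lower bound follows by minimizing $h^2+(1-h)^2\mathcal E_{\rm out}$ over $h$.

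For the upper bound, let $m(k)=\kappa_0/(k+\tau_0)$. Then $\int m\,d\mu=1$ and $\int m^2d\mu=1/q$. Also $k/(k+s\kappa_0)\le1/(1+sm)$. The function
$$\frac{1-(1+sm)^{-2}}m=\frac s{1+sm}+\frac s{(1+sm)^2}$$
is convex in $m$. Jensen's inequality under the probability measure $m\,d\mu$ gives
$$\mathcal V_{\rm in}(s\kappa_0)\le1-q+\frac q{(1+s/q)^2}.$$
Put $s=qt$ and $t_0=r_0/q\le1$. Together with (5), this yields
$$\mathcal E^*_{\rm in}\le1-q+q\{(1+t)^{-2}+\beta t^2\}\qquad\text{for }t\ge t_0.$$

Let $t_*\in(0,\infty]$ be the minimizer defining $\varphi(\beta)$. If $t_*\ge t_0$, we obtain $\mathcal E^*_{\rm in}\le1-q+q\varphi(\beta)$. If $t_*<t_0$, we use instead the exact value
$$\mathcal E_{\rm in}(\tau_0)=1-q+q\{(1-t_0)^2+\beta t_0^2\}.$$
The expression in braces is convex in $t_0\in[t_*,1]$. At $t_0=1$ it equals $\beta$. At $t_0=t_*$ it is at most $\varphi(\beta)$, since $0\le1-t_*\le1/(1+t_*)$.

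In both cases, then, $\mathcal E_{\rm in}^*$ is at most the larger of
$$1-q+q\varphi(\beta)=1-\frac{G(\beta)}{1+R}\le U(R)\qquad\text{and}\qquad1-q+q\beta\le R.$$
By (1), $\mathcal E^*_{\rm in}\le\Phi(R)$. Now take the infimum over $\tau_0$. ∎

**Proof of Proposition 3.** Let $y=p/n$ and $s=(1+y)^{1/4}$. By (5), it suffices to show that $\mathcal V_{\rm in}(s\kappa_0)\le s^2(1-q)/q$.

Evaluate $u_j,r,h,g,\gamma$ at $\tau=s\kappa_0$, and put
$$\ell_j=r(1-u_j)+su_j,\qquad\omega_j=s^4/\ell_j^2-1>0.$$
Since $\lambda_j/(\lambda_j+\kappa_0)=su_j/\ell_j$, we have
$$g+\frac1n\sum_ju_j^2\omega_j=s^2(1-q).\tag{6}$$

By convexity, $\ell_j^2\le(1-u_j)r^2+u_js^2$. This implies both
$$s^4-\ell_j^2\ge(1-u_j)y\qquad\text{and}\qquad\ell_j^2\le(1-u_j)r+u_j(1+y/2).$$
Hence $(1-u_j)^2/\omega_j\le f(u_j)/y$, where
$$f(u)=(1-u)\{(1-u)r+u(1+y/2)\}$$
is concave. The average of the $u_j$ is $\bar u=h/y$, so
$$\frac1n\sum_j\frac{(1-u_j)^2}{\omega_j}\le f(\bar u)=(1-\bar u)\{1+h(\bar u-\tfrac12)\}\le1.$$

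Now $h-g=n^{-1}\sum_ju_j(1-u_j)$, so the Cauchy–Schwarz inequality gives $(h-g)^2\le n^{-1}\sum_ju_j^2\omega_j$. By (6) and $\gamma\ge q$,
$$\mathcal V_{\rm in}=g+(h-g)^2/\gamma\le s^2(1-q)/q.\qquad∎$$

### 6.2 Errors at a fixed penalty

We use three standard bounds. Let $Z_m$ have $m$ i.i.d. rows distributed as $z$, and let $A\succeq0$ be fixed. Each of the following holds with probability at least $1-6e^{-m/C}$, where $C$ depends only on $\sigma_x$.

- **(F1)** $\|Z_mAZ_m^T\|\le C(m\|A\|+\operatorname{Tr}A)$.
- **(F2)** The off-diagonal part of $Z_mAZ_m^T$ has norm at most $C\sqrt{m(m\|A\|^2+\|A\|_F^2)}$.
- **(F3)** On a fixed subspace of dimension at most $m/C$, $\|Z_mv\|^2\ge m\|v\|^2/4$.

The first two are Lemmas 24 and 23 of Tsigler and Bartlett (2023). The third follows from Theorem 5.39 of Vershynin (2012).

In this subsection we allow any $\sigma\ge0$. Let $Z=X\Sigma^{-1/2}$ and $W=Z^TZ/n$. For a diagonal matrix $D\succeq0$ and a vector $a$, put
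$$Q=(W+D)^{-1},\quad w=Q(a-Z^T\epsilon/n),\quad\mathrm{MSE}_{\rm out}=E_\epsilon\|w\|^2,\quad\mathrm{MSE}_{\rm in}=E_\epsilon\|w\|_W^2.$$
Define $r$ by
$$F(r):=r+\frac1n\sum_j\frac r{r+D_j}=1.$$
Set $\bar Q=(D+r)^{-1}$, $v=\bar Qa$, $h=1-r$ and $g=r^2\operatorname{Tr}\bar Q^2/n$, and let
$$\mathcal E_{\rm out}=\frac{\|v\|^2+\sigma^2g}{1-g},\qquad\mathcal E_{\rm in}=\sigma^2h^2+r^2\mathcal E_{\rm out}.$$
Ridge estimation and (2) correspond to $D=\tau\Sigma^{-1}$ and $a=\tau\Sigma^{-1/2}\theta$. Taking $\sigma=0$ isolates the bias, and taking $a=0$ isolates the variance.

**Lemma 1.** Fix $\eta>0$. If $D\succeq\eta$ and $r\ge\eta$, then $\mathrm{MSE}=(1+o_P(1))\mathcal E$ for both errors, and $\operatorname{Tr}Q/n=h/r+o_P(1)$.

**Proof.** We use the usual leave-one-out method, keeping track of relative errors. Only second moments of $\epsilon$ matter, so we may take it Gaussian.

Write $Y=O_*(x)$ if every $L^k$ norm of $Y$ is at most $C_kx$. Let $W_i,Q_i,w_i$ omit observation $i$, keeping the normalization $1/n$. Put
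$$t_i=z_i^TQ_iz_i/n,\qquad r_i=1/(1+t_i),\qquad\xi_i=z_i^Tw_i+\epsilon_i.$$
The Sherman–Morrison formula gives
$$Qz_i=r_iQ_iz_i,\qquad w=w_i-r_i\xi_iQ_iz_i/n,\qquad z_i^Tw+\epsilon_i=r_i\xi_i.\tag{7}$$

*Moments.* The operator norms of $Q$, $QW^{1/2}$ and $W^{1/2}QW^{1/2}$ are bounded. Since $Q=\bar Q+Q(r-W)\bar Q$, every fixed vector $x$ satisfies
$$\|Qx\|+\|Qx\|_W\le C(\|\bar Qx\|+\|\bar Qx\|_W)=O_*(\|\bar Qx\|).$$
The same holds with observations omitted. Summing squares over a basis bounds the Frobenius norms of $Q_i$ and $W_i^{1/2}Q_i$, and hence
$$\|Q_iz_i\|+\|Q_iz_i\|_{W_i}=O_*(\sqrt{ng}).$$
Also $Q_i\preceq D^{-1}\preceq C\bar Q$, so $t_i=O_*(h)$.

The noise part of $w$ is $-n^{-1}\sum_ir_i\epsilon_iQ_iz_i$, and $\|Q_iz_i\|_W^2=\|Q_iz_i\|_{W_i}^2+nt_i^2$. It follows that
$$\|w\|^2=O_*(\mathcal E_{\rm out}),\qquad\|w\|_W^2=O_*(\mathcal E_{\rm in}),$$
and likewise for $(w_i,W_i)$. Put $\zeta=\sqrt{g/n}$. Since $\sigma^2g\le\mathcal E_{\rm out}$,
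$$\zeta|\xi_i|+\|w-w_i\|+\|w-w_i\|_{W_i}=O_*(\sqrt{\mathcal E_{\rm out}/n}).\tag{8}$$

*Leverages.* For a fixed matrix $B$ of bounded norm, $\operatorname{Tr}B(Q_i-Q)=O_*(g)$. Assumption 2 and the Efron–Stein inequality give
$$\big\|z_i^TBQ_iz_i/n-E\operatorname{Tr}BQ/n\big\|_{L^2}\le C\zeta.\tag{9}$$
Let $\tilde r=(1+E\operatorname{Tr}Q/n)^{-1}$ and $\tilde Q=(D+\tilde r)^{-1}$. By (9), $\|r_i-\tilde r\|_{L^2}\le C\zeta$. The resolvent identity and (9) then give
$$\tfrac1nE\operatorname{Tr}(Q-\tilde Q)=\tilde r\,E\operatorname{Tr}\tilde QQ/n-E\,r_1z_1^T\tilde QQ_1z_1/n=O(\zeta).$$
Thus $F(\tilde r)=1+O(\zeta)$. Since $F'\ge1$, we obtain $|\tilde r-r|\le C\zeta$. This proves the assertion about $\operatorname{Tr}Q$, and also
$$\|r_i-r\|_{L^2}\le C\zeta.\tag{10}$$

*Means.* By (7), the normal equations can be written as
$$w=v+\bar Q\Big(rw-\frac1n\sum_ir_i\xi_iz_i\Big).$$
Take the inner product with $v$. Using (8), (10) and $E(\xi_iz_i\mid w_i)=w_i$, we get
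$$Ev^Tw=\|v\|^2+O(n^{-1/2}\mathcal E_{\rm out}).$$
Applying this with $\sigma=0$, and summing over $a$ in a basis, gives $E\operatorname{Tr}\bar QQ/n=(1+O(n^{-1/2}))g/r^2$.

Next take the inner product with $w$:
$$E\|w\|^2=Ev^Tw+rE\,w^T\bar Qw-E\,r_1\xi_1z_1^T\bar Qw_1+E\,r_1^2\xi_1^2Y,$$
where $Y=z_1^T\bar QQ_1z_1/n=O_*(g)$. We evaluate the right side up to $O(n^{-1/2}\mathcal E_{\rm out})$. The two middle terms cancel, by (8) and (10). In the last term, averaging over $\epsilon_1$ replaces $\xi_1^2$ by $\sigma^2+(z_1^Tw_1)^2$. The first part contributes $\sigma^2g$, by (10) and the value of $EY$. The second contributes $gE\|w\|^2$, by (8)–(10). Since $1-g\ge\eta$, we conclude that
$$E\|w\|^2=(1+O(n^{-1/2}))\mathcal E_{\rm out}.$$

By exchangeability, (7) and (10),
$$E\|w\|_W^2=E\,r_1^2(z_1^Tw_1)^2+\sigma^2E(1-r_1)^2=(1+O(n^{-1/2}))\mathcal E_{\rm in}.$$
Here we used $\sigma^2(h\zeta+\zeta^2)\le Cn^{-1/2}\mathcal E_{\rm in}$.

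*Fluctuations.* Let $M$ be the identity or $W_i$. By (7),
$$E_\epsilon(\|w\|_M^2-\|w_i\|_M^2)=E_\epsilon\|w-w_i\|_M^2-\frac{2r_i}nE_\epsilon(z_i^Tw_i)(z_i^TQ_iMw_i).$$
Since $\|Q_iMw_i\|\le C\|w_i\|_M$, this is $O_*(\mathcal E_{\rm out}/n)$ or $O_*(\mathcal E_{\rm in}/n)$, respectively. Moreover,
$$\|w\|_W^2-\|w\|_{W_i}^2=(z_i^Tw)^2/n=O_*(\mathcal E_{\rm in}/n).$$
The Efron–Stein inequality now gives $\operatorname{Var}(\mathrm{MSE})\le C\mathcal E^2/n$ for both errors. ∎

**Lemma 2.** Fix $\delta>0$. If $D\succeq0$ and $r\ge\delta$, then $W+D\succeq c$ w.h.p., and $\mathrm{MSE}=(1+o_P(1))\mathcal E$ for both errors.

**Proof.** Split $W=W'+W''$, where $W''$ uses $m=\lfloor\delta n/2\rfloor$ rows and $W'$ uses the other $n'$ rows. Let $r'$ be the fixed point for sample size $n'$ and matrix $D'=(n/n')(D+\eta)$. Then $r'\ge r/2$, because otherwise
$$n'(1-r')>n(1-r/2)^2>n(1-r)=\sum_j\frac r{r+D_j}\ge\sum_j\frac{r'}{r'+D_j'}.$$
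By Lemma 1, for each fixed $\eta$, w.h.p. $\operatorname{Tr}(W'+D+\eta)^{-1}\le2n/\delta$. So at most $4\eta n/\delta$ eigenvalues of $W'+D$ lie below $\eta$. Choose $\eta$ small enough that (F3) applies to their eigenspace, which is independent of $W''$. By (F1) with $A=\bar Q$, we also have $W''\preceq C(D+1)$.

Decompose any vector as $x=x_1+x_2$, with $x_1$ in that eigenspace and $x_2$ orthogonal to it. Then
$$\|x_2\|^2+\|x_2\|_{W''}^2\le C\|x_2\|_{D+1}^2\le C\|x\|_{W'+D}^2,$$
$$\|x_1\|^2\le C\|x_1\|_{W''}^2\le C(\|x\|_{W''}^2+\|x_2\|_{W''}^2).$$
These two bounds prove $W+D\succeq c$.

Now let $\eta$ be arbitrarily small, and let $w_\eta$ use $D+\eta$ in place of $D$. Then $w-w_\eta=\eta Qw_\eta$, so
$$\|w-w_\eta\|+\|w-w_\eta\|_W\le C\eta\|w_\eta\|,$$
with $C$ independent of $\eta$. Since $F'\ge1$, the fixed point increases by at most $\eta h/\delta$. So $r$, $h$, the entries of $\bar Q$, and hence both formulas, change by factors $1+O(\eta)$. Apply Lemma 1 to $D+\eta$, use $\mathcal E_{\rm out}\le\mathcal E_{\rm in}/\delta^2$, and let $\eta\to0$. ∎

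### 6.3 Uniformity in the penalty (Proposition 1)

We return to $\sigma=1$. Let $e(\tau)=\tau(\hat\Sigma+\tau)^{-1}\theta$, so that $\mathrm B_{\rm out}=\|e\|_\Sigma^2$ and $\mathrm B_{\rm in}=\|e\|_{\hat\Sigma}^2$. Both variances decrease in $\tau$, and $\mathrm B_{\rm in}$ increases. The next two lemmas control $\mathrm B_{\rm out}$, which need not be monotone.

**Lemma 3.** Fix $\delta$. W.h.p., for all $\tau_\delta\le t\le\tau$,
$$\|e(\tau)-e(t)\|_\Sigma^2\le C\{\mathrm B_{\rm in}(\tau)-\mathrm B_{\rm in}(t)\},\qquad\mathrm B_{\rm in}(\tau)\le C\,\mathrm B_{\rm out}(\tau).$$

**Proof.** Lemma 2 at $\tau_\delta$ gives $\Sigma\preceq C(\hat\Sigma+t)$. For an eigenvalue $k$ of $\hat\Sigma$, put $f=t/(k+t)$ and $f'=\tau/(k+\tau)$. Then $(k+t)(f'-f)\le kf'$, so
$$(k+t)(f'-f)^2\le k(f'^2-f^2).$$
Summing over the eigenvectors gives the first inequality.

If $\tau_\delta=0$, then $p<n$ and the second inequality follows from (F1). Otherwise, let $T=\{j:\lambda_j\le\tau_\delta/8\}$, with complement $H$. On $H$ we have $u_j(\tau_\delta)\ge\delta/9$, so $|H|\le9n/\delta$. By (F1) and Chebyshev's inequality, w.h.p.
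$$\|Z_H\|\le C\sqrt n,\qquad\|X_T\theta_T\|\le2\sqrt n\|\theta_T\|_\Sigma,\qquad\|X_T\Sigma_T\theta_T\|\le\tfrac14\sqrt n\,\tau_\delta\|\theta_T\|_\Sigma.$$
Put $\alpha=Xe$, so that $e=\theta-X^T\alpha/(n\tau)$. Then
$$\|\alpha\|^2=\alpha^T(X_He_H+X_T\theta_T)-\frac{\|X_T^T\alpha\|^2}{n\tau},\qquad\|\theta_T\|_\Sigma^2=\theta_T^T\Sigma_Te_T+\frac{\alpha^TX_T\Sigma_T\theta_T}{n\tau}.$$
The first identity gives $\mathrm B_{\rm in}^{1/2}\le C\|e\|_\Sigma+2\|\theta_T\|_\Sigma$. The second gives $\|\theta_T\|_\Sigma\le\|e\|_\Sigma+\mathrm B_{\rm in}^{1/2}/4$. Combining them proves the claim. ∎

**Lemma 4.** Fix $\gamma_0>0$. Suppose that $\gamma\ge\gamma_0$ and $r\le\gamma_0/8$ at some deterministic $\tau>0$. Then w.h.p. $\|x\|_\Sigma\le C\|x\|_{\hat\Sigma}$ for all $x$ in the row space of $X$, where $C=C(\gamma_0,\sigma_x,L)$.

**Proof.** Recall that $n^{-1}\sum_ju_j(1-u_j)=\gamma-r$. Doubling $\kappa$ decreases each $u_j$ by at least $u_j(1-u_j)/2$, and so raises $r$ to at least $\gamma_0/2$. Lemma 2 gives $\Sigma\preceq C(\hat\Sigma+2\kappa)$. It remains to show that $XX^T\succeq cn\kappa$.

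Halving $\kappa$ increases each $u_j$ by at least $u_j(1-u_j)/2$. Thus $\Lambda=\Sigma(\Sigma+\kappa/2)^{-1}$ satisfies $\operatorname{Tr}\Lambda\ge n(1+\gamma_0/4)$. Also $XX^T\succeq(\kappa/2)Z\Lambda Z^T$.

Split the rows of $Z\Lambda^{1/2}$ into a fixed number $K$ of nearly equal blocks. For a block $J$, let $\Pi$ project onto the orthogonal complement of all the other rows. The matrix $A=\Lambda^{1/2}\Pi\Lambda^{1/2}$ is independent of $Z_J$, and
$$\|A\|\le1,\qquad\|A\|_F^2\le\operatorname{Tr}A,\qquad\operatorname{Tr}A\ge\gamma_0n/4.$$
By Assumption 2, each diagonal entry of $Z_JAZ_J^T$ exceeds $\operatorname{Tr}A/2$, except with probability $O(n^{-2})$. By (F2), if $K$ is large, the off-diagonal part has norm at most $\operatorname{Tr}A/4$ w.h.p. Hence w.h.p. $Z_JAZ_J^T\succeq\gamma_0n/16$ for every block.

Any unit vector $\alpha\in\mathbb R^n$ has $\|\alpha_J\|^2\ge1/K$ for some $J$. For that block,
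$$\alpha^TZ\Lambda Z^T\alpha\ge\|\Pi\Lambda^{1/2}Z_J^T\alpha_J\|^2\ge\frac{\gamma_0n}{16K}.\qquad∎$$

**Proof of Proposition 1(i).** Lemma 2 gives relative convergence of all four terms along any deterministic sequence $\tau\ge\tau_\delta$. At $\tau=\infty$, the same follows from Chebyshev's inequality.

The terms $\mathrm V_{\rm out}$, $\mathrm V_{\rm in}$ and $\mathrm B_{\rm in}$ are monotone, and their formulas are monotone and continuous. For each, choose $O(1/\nu)$ grid points between which the truncated formula changes by at most $\nu\rho$. Convergence on the grid then gives a uniform error of at most $\nu\rho+o_P(\rho)$.

For $\mathrm B_{\rm out}$, fix a large constant $K$. Where $\mathcal B_{\rm in}\ge K\rho$, we have $\mathcal B_{\rm out}\ge\rho$. By the second inequality of Lemma 3, w.h.p. $\mathrm B_{\rm out}\ge\rho$ throughout this range too.

Divide the remaining range into $O(K/\nu)$ intervals, on each of which $\mathcal B_{\rm in}$ changes by at most $\nu\rho$. By the first inequality of Lemma 3, w.h.p. $\mathrm B_{\rm out}^{1/2}$ varies by at most $C\sqrt{\nu\rho}$ on each interval. For large $n$ the same holds for $\mathcal B_{\rm out}^{1/2}$, by Lemma 2 at arbitrary deterministic points of the interval. Since $\mathcal B_{\rm out}\le K\rho/\delta^2$ in this range, the uniform error is at most $C\sqrt\nu\,\rho+o_P(\rho)$.

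Let $\nu\to0$. The claims for the total errors follow by addition. ∎

**Proof of Proposition 1(ii).** Part (i), with $\rho=2\inf_{\tau\ge\tau_\delta}\mathcal E(\tau)$, gives relative convergence of the infima over $\tau\ge\tau_\delta$. It remains to treat $\tau<\tau_\delta$, where we may assume $\tau_\delta>0$ and $r(\tau_\delta)=\delta$.

For the in-sample error, the infima of $\mathrm{MSE}_{\rm in}$ and $\mathcal E_{\rm in}$ over this range both lie in $[(1-\delta)^2-o_P(1),\,1]$. The lower bound is the variance at $\tau_\delta$, and the upper bound comes from $\tau\to0$. Letting $\delta\to0$ proves the first claim.

For the out-sample error, put $\gamma_0=1/(M+2)$ and take $\delta\le\gamma_0/8$. There are two cases.

- If $\gamma(\tau_\delta)\le\gamma_0$, then $\mathcal V_{\rm out}(\tau_\delta)\ge M+1$. W.h.p. both the error and its formula exceed $M$ below $\tau_\delta$, so this range does not affect the truncated infima.

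- If $\gamma(\tau_\delta)>\gamma_0$, then Lemma 4 applies to $e(\tau_\delta)-e(\tau)$, which lies in the row space of $X$. W.h.p., for all $\tau<\tau_\delta$,
$$\|e(\tau_\delta)-e(\tau)\|_\Sigma^2\le C\,\mathrm B_{\rm in}(\tau_\delta)\le2C\delta^2\,\mathrm B_{\rm out}(\tau_\delta),$$
with $C$ independent of $\delta$. Since the variance is monotone, $\mathrm{MSE}_{\rm out}(\tau)\ge(1-C\delta)\mathrm{MSE}_{\rm out}(\tau_\delta)$.

  For the formula, write $\kappa(\tau)=(1-s)\kappa(\tau_\delta)$. Passing from $\tau_\delta$ to $\tau$ increases each $u_j$ by at least $su_j(1-u_j)$. Hence $0<r(\tau)\le\delta-s(\gamma_0-\delta)$, so $s\le2\delta/\gamma_0$. This gives $\mathcal E_{\rm out}(\tau)\ge(1-2\delta/\gamma_0)^2\mathcal E_{\rm out}(\tau_\delta)$.

In either case, discarding $\tau<\tau_\delta$ changes each truncated infimum by a factor $1+O(\delta)$. Letting $\delta\to0$ completes the proof. ∎
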